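# Mission Planning without Communication: The Cost of Small Disagreements in Set Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team that shares exact knowledge of its mission has no need to communicate, since every agent can compute the same optimal allocation and execute its own part. We ask what remains of this guarantee when each of $n$ agents knows the resource values only up to a relative error $\delta$. We consider set covering problems with arbitrary finite action sets and worst-case errors, and we give the agents all of the action sets and unlimited computation. For every fixed $\delta\in(0,1)$, the best fraction of the optimum that can be guaranteed is exactly $\frac{1-\delta}{(1+\delta)n}$ for deterministic plans, and is of order $1/\sqrt n$ in expectation for plans with shared randomness. The latter order is unchanged by any amount of communication that is bounded in terms of $n$ and $\delta$. We also locate the collapse up to a logarithmic factor. As $n\to\infty$, the best randomized guarantee tends to $1-1/e$ if $0<\delta=o(1/(n\log n))$, and to zero if $\delta n\to\infty$.

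## I. Introduction

One of the simplest ways to control a multi-agent system is to install the same planner on every agent. Each agent solves the problem of the whole team and carries out the action assigned to it. This architecture is known as *implicit coordination* [1]. It needs no messages and no observation of other agents, and it is optimal when all copies of the planner receive the correct input.

In practice the inputs differ. Konda, Chandan and Marden [2] model this by letting each agent misjudge each resource value by a relative error of at most $\delta$. For set covering games they design utilities under which every pure Nash equilibrium attains a fraction $1-e^{-1/B}$ of the optimum, where $B=(1+\delta)/(1-\delta)$. This guarantee is continuous in $\delta$ and independent of the size of the team. However, it presumes that the agents can react to each other until they reach an equilibrium, and at $\delta=0$ it is worse than planning in silence. Two questions arise:

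– *How much of the optimum can agents with nearly identical estimates guarantee without interacting?*

– *How accurate must the estimates be for planning to be a substitute for interaction?*

The answer to the first question is discontinuous at $\delta=0$. For each fixed $\delta\in(0,1)$, the best worst-case guarantee is exactly $1/(Bn)$ for deterministic plans and $\Theta(1/\sqrt n)$ for randomized plans. Both rates are attained by agents that ignore their teammates' action sets. In this sense, an arbitrarily small fixed inconsistency erases the worst-case value of knowing the rest of the team. The answer to the second question is an accuracy of order $1/n$, up to a factor $\log n$.

Conflicts caused by inconsistent inputs are a recognized weakness of implicit coordination, and have motivated algorithms that add communication [1], [3]. Our upper bounds concern every possible planner. The literature on limited observation obtains guarantees of order $1/n$ for blind agents that use greedy or marginal-contribution rules [4], [5], and has recently examined randomized learning rules in that setting [6]. There the values are exact, and the loss comes from restricting how the agents decide.

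The closest result known to us is due to Dobzinski, Nisan and Oren [7]. For matching with short simultaneous messages, they establish essentially the same rates, $1/n$ and $1/\sqrt n$, when each agent's options are *private*. Their randomized bound hides one useful option for each agent among many options in a crowded pool, and we borrow this template. Their argument does not apply here, because all options are public and every agent knows every value almost exactly. The main task is to hide the useful option nonetheless.

That almost common knowledge can behave very differently from common knowledge goes back to Rubinstein [8], and topological obstructions to reproducible outputs appear in learning theory [9]. Our proofs also use hat guessing [10], noisy random projections from differential privacy [11], [12], mod-2 homology covers of graphs [13], Feige's partition systems [14], and regularization as a source of stability [15].

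Section II presents the model. Section III treats a fixed level of uncertainty, and Section IV lets the uncertainty vanish. All proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $c_n=1-(1-1/n)^n$. For a vector $y$ and an index set $X$, let $y(X)=\sum_{r\in X}y_r$. Vector inequalities are entrywise, and $\triangle$ denotes symmetric difference.

## II. The Model

A *covering structure* $\mathcal S$ consists of a finite resource set $\mathcal R$ and nonempty action sets $\mathcal A_1,\dots,\mathcal A_n\subseteq 2^{\mathcal R}$, with at least one nonempty action. Given true values $y\in\mathbb R_{>0}^{\mathcal R}$, the welfare of an allocation $a$ and the optimal welfare are

$$W(a;y)=y(a_1\cup\dots\cup a_n),\qquad \mathrm{OPT}(y)=\max_a W(a;y).$$

Agent $i$ holds an estimate $y^i$. Following [2], we call a *scenario* $(y;y^1,\dots,y^n)$ *admissible* if

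$$(1-\delta)\,y\le y^i\le(1+\delta)\,y\qquad\text{for all } i\in[n].$$

Throughout, $B=(1+\delta)/(1-\delta)$.

A *randomized plan* $\sigma$ specifies the actions $a_i=\sigma_i(y^i,\xi)$, where $\xi$ is a random seed that all agents see and that is independent of the scenario. The seed may also supply each agent with independent coins. A *deterministic plan* does not use the seed. A plan may depend arbitrarily on $\mathcal S$ and $\delta$, and need not be efficiently computable. The best guarantee available to $n$ agents is

$$\alpha_{\rm rand}(n,\delta)=\inf_{\mathcal S}\ \sup_{\sigma}\ \inf_{\text{admissible scenarios}}\ \frac{\mathbb E\,W(a;y)}{\mathrm{OPT}(y)}.$$

Restricting to deterministic plans defines $\alpha_{\rm det}(n,\delta)$.

To model communication, a *$b$-bit plan* also lets $a_i$ depend on a message $m_i\in\{0,1\}^b$, which may be any function of the seed and the entire scenario. This covers every interactive protocol in which each agent has at most $2^b$ possible received transcripts. We denote the resulting guarantee by $\alpha_b(n,\delta)$. Clearly $\alpha_{\rm det}\le\alpha_{\rm rand}=\alpha_0\le\alpha_b$, and all of these equal $1$ at $\delta=0$.

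**Example 1 (Fire detection under radio silence).** In the forest fire application of [2], the agents are aircraft and $y_r$ is the risk in region $r$. Suppose that all feasible sensor footprints are loaded onto every aircraft before takeoff. Each aircraft then forms its own risk map and chooses a position without contacting the others. The onboard software is a plan, and a preloaded random key is the seed.

## III. Characterization for a Fixed Uncertainty

The most naive plan tells each agent to take the action it believes to be most valuable. No deterministic plan has a better worst-case guarantee.

**Theorem 1.** *For every $n\ge1$ and $\delta\in(0,1)$,*

$$\alpha_{\rm det}(n,\delta)=\frac1{Bn}.$$

In the hard structure there are more than $n$ equally attractive sites, so the agents only need to pick different ones. As the values vary continuously, however, the sites trade places. A Borsuk–Ulam argument then produces almost identical estimates that send every agent to the same site.

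Randomization removes this obstruction, because a lottery can vary continuously with the estimate. It improves the exponent, but it does not restore a constant guarantee.

**Theorem 2.** *For every $\delta\in(0,1)$, $n\ge B$ and integer $b\ge0$,*

$$\frac{1}{5\sqrt{Bn}}\ \le\ \alpha_{\rm rand}(n,\delta)\ \le\ \alpha_b(n,\delta)\ \le\ \frac{66}{\delta\sqrt{Bn}}.$$

*The lower bound is attained in polynomial time, for explicitly listed action sets, by a plan in which agent $i$ uses only $\mathcal A_i$, $y^i$, $n$, $\delta$ and private coins.*

The upper bound encodes a hat guessing game in the resource values. Each agent's estimate depends on every hat except its own. An agent that misses its own color either spends almost all of its effort on a small common pool, or selects resources of little value.

The upper bound does not depend on $b$. For large teams, then, no communication budget depending only on $n$ and $\delta$ can reproduce the equilibrium guarantee $1-e^{-1/B}$ of [2]. The proof shows more: exceeding the upper bound by a fixed margin requires a number of bits linear in $|\mathcal R|$, with a constant depending on $n$, $\delta$ and the margin.

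## IV. Vanishing Uncertainty Results

We now ask how small $\delta$ must be for silent planning to work.

**Theorem 3.** *For every $n\ge1$ and $\delta\in(0,1)$:*

*(a) $\alpha_{\rm rand}(n,\delta)\ge c_n\big(1-8(\delta n\ln(n+1))^{1/3}\big)$;*

*(b) $\alpha_{\rm rand}(n,\delta)\le c_n$;*

*(c) $\alpha_b(n,\delta)\le12\,(\delta n)^{-1/3}$ for every integer $b\ge0$.*

The following consequences are immediate.

**Corollary 1.** *For fixed $n$, $\lim_{\delta\downarrow0}\alpha_{\rm rand}(n,\delta)=1-(1-1/n)^n$. For a sequence $\delta_n\in(0,1)$,*

$$\lim_{n\to\infty}\alpha_{\rm rand}(n,\delta_n)=\begin{cases}1-1/e&\text{if }\ \delta_n\, n\ln n\to0,\\[2pt] 0&\text{if }\ \delta_n\, n\to\infty.\end{cases}$$

Thus an infinitesimal disagreement already lowers the guarantee of a large team from $1$ to about $1-1/e$. This is the value that the local utilities of [2] achieve at equilibrium as $\delta\to0$. Once $\delta\gg1/n$, the planning guarantee vanishes, while the equilibrium guarantee persists.

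The collapse requires more than noise. If the errors are independent and follow the same law for all agents, ordinary implicit coordination keeps a constant guarantee.

**Proposition 1.** *Fix $\mathcal S$, $y$ and $\delta\in(0,1)$. Let $y^1,\dots,y^n$ be independent draws from one distribution on vectors between $(1-\delta)y$ and $(1+\delta)y$. Suppose that each agent plays its part of an allocation that is optimal for its own estimate, with ties broken in a common fixed order. Then $\mathbb E\,W\ge (c_n/B)\,\mathrm{OPT}(y)$.*

## V. Conclusion

We have examined the uncertainty model of [2] when the agents may plan without limit but cannot react to one another. For a fixed positive uncertainty, the worst-case guarantee is exactly $1/(Bn)$ without randomization and of order $1/\sqrt n$ with it. A constant guarantee requires $\delta=O(1/n)$, and $\delta=o(1/(n\log n))$ suffices.

The hard structures are very large, and their actions contain many resources. We make no claim about structures of polynomial size or with singleton actions. The logarithmic gap in Corollary 1 also remains open, as does the exact order of $\alpha_{\rm rand}$ for $1/n\ll\delta\ll1$.

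## References

[1] M. Alighanbari and J. P. How, "Decentralized task assignment for unmanned aerial vehicles," *IEEE CDC*, 2005.

[2] R. Konda, R. Chandan, and J. R. Marden, "Mission level uncertainty in multi-agent resource allocation," arXiv:2106.04029, 2021.

[3] L. B. Johnson, H.-L. Choi, S. S. Ponda, and J. P. How, "Decentralized task allocation using local information consistency assumptions," *J. Aerospace Information Systems*, 2017.

[4] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden, "The impact of information in distributed submodular maximization," *IEEE Trans. Control of Network Systems*, 2019.

[5] D. Grimsman, J. H. Seaton, J. R. Marden, and P. N. Brown, "The cost of denied observation in multiagent submodular optimization," *IEEE CDC*, 2020.

[6] C. Hill, B. Collins, and P. N. Brown, "Randomization to balance performance under nominal and compromised communication," arXiv:2610.31957, 2026.

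[7] S. Dobzinski, N. Nisan, and S. Oren, "Economic efficiency requires interaction," *STOC*, 2014.

[8] A. Rubinstein, "The electronic mail game: Strategic behavior under 'almost common knowledge'," *American Economic Review*, 1989.

[9] Z. Chase, S. Moran, and A. Yehudayoff, "Stability and replicability in learning," *FOCS*, 2023.

[10] S. Butler, M. T. Hajiaghayi, R. D. Kleinberg, and T. Leighton, "Hat guessing games," *SIAM J. Discrete Math.*, 2008.

[11] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *STOC*, 2009.

[12] K. Kenthapadi, A. Korolova, I. Mironov, and N. Mishra, "Privacy via the Johnson–Lindenstrauss transform," *J. Privacy and Confidentiality*, 2013.

[13] G. Arzhantseva, E. Guentner, and J. Špakula, "Coarse non-amenability and coarse embeddings," *Geom. Funct. Anal.*, 2012.

[14] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

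[15] S. Kumabe and Y. Yoshida, "Lipschitz continuous algorithms for graph problems," *FOCS*, 2023.

[16] A. Dold, "Simple proofs of some Borsuk–Ulam results," *Contemp. Math.*, vol. 19, 1983.

## Appendix

We use three elementary facts.

First, suppose that all ratios $y^i_r/y_r$ lie in an interval $[c,cB]$. Multiplying $y$ by $c/(1-\delta)$ makes the scenario admissible without changing any welfare ratio, so we treat such scenarios as admissible. Note also that $e^{2\delta}\le B$.

Second, to bound a randomized guarantee from above, it suffices to bound the expected ratio for a random scenario that is independent of the seed.

Third, the AM–GM inequality and the concavity of $\lambda\mapsto1-(1-\lambda/n)^n$ give

$$1-\prod_{i=1}^n(1-t_i)\ \ge\ c_n\min\Big\{1,\sum_i t_i\Big\},\qquad t\in[0,1]^n. \tag{1}$$

### Proof of Theorem 1

Let $o$ be an optimal allocation. If each agent maximizes $y^i(a_i)$, then $y(a_i)\ge y(o_i)/B$. Hence $W\ge\max_i y(a_i)\ge\mathrm{OPT}/(Bn)$.

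For the upper bound we use the following case of Dold's theorem [16]. *If $\mathbb Z_p$, $p\ge2$, acts freely and orthogonally on the spheres $S^k$ and $S^l$, and $k>l$, then there is no continuous equivariant map $S^k\to S^l$.*

*The structure.* Take a prime $p>n$. Let $\Sigma$ be the unit sphere of $\mathbb C^{np}$, on which $\mathbb Z_p$ acts through multiplication by $\zeta=e^{2\pi\sqrt{-1}/p}$. Put $\rho=|1-\zeta|/6$, so that distinct points of an orbit are at distance at least $6\rho$. Choose a finite $\mathcal R\subset\Sigma$ such that

$$D(\theta)=\{r\in\mathcal R:|r-\theta|<\rho\}$$

is nonempty for every $\theta\in\Sigma$. Every agent has the action set $\{D(\theta):\theta\in\Sigma\}$.

Fix $\varepsilon>0$ with $B':=B/(1+\varepsilon)^2\ge1$. Let $\varphi_\theta$ be the probability vector on $\mathcal R$ proportional to $(\rho-|r-\theta|)_+$, and set

$$\bar y^{\theta}_r=\frac{\varepsilon}{|\mathcal R|}+\sum_{k=0}^{p-1}\varphi_{\zeta^k\theta}(r).$$

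This vector is positive and continuous in $\theta$, and $\bar y^{\zeta\theta}=\bar y^\theta$.

*A common site.* Fix a deterministic plan. Let $C_i$ be the set of $\theta$ for which $\sigma_i(\bar y^\theta)$ is at distance at least $2\rho$ from each of $\zeta\theta,\dots,\zeta^{p-1}\theta$. An action has diameter less than $2\rho$, so it is at distance less than $2\rho$ from at most one point of an orbit. Since $\sigma_i(\bar y^\theta)$ is constant on orbits, every orbit meets $C_i$.

Consequently, the continuous map

$$f_i(\theta)=\big(\operatorname{dist}(\zeta^k\theta,C_i)\big)_{k\in\mathbb Z_p}$$

always has a zero coordinate. Subtract from each $f_i$ the mean of its coordinates. This gives an equivariant map $\Sigma\to V^n$, where $V$ is the sum-zero subspace of $\mathbb R^p$ with the cyclic shift action. As $p$ is prime, this action is free on the unit sphere of $V^n$, whose dimension $n(p-1)-1$ is less than that of $\Sigma$.

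By Dold's theorem, the map vanishes at some $\theta^*$. Each $f_i(\theta^*)$ is then a constant vector, and hence zero. So $\theta^*$ lies in the closure of every $C_i$.

*The scenario.* Choose $\theta_i\in C_i$ so close to $\theta^*$ that $|\theta_i-\theta^*|\le\rho$ and $y^i:=\bar y^{\theta_i}$ is entrywise within a factor $1+\varepsilon$ of $\bar y^{\theta^*}$. Let $y$ equal $\bar y^{\theta^*}$ on $D(\theta^*)$ and $B'\bar y^{\theta^*}$ elsewhere. All ratios $y^i_r/y_r$ lie in $[(1+\varepsilon)/B,\,1+\varepsilon]$, so the scenario is admissible.

No chosen action meets $D(\zeta^k\theta^*)$ for any $k\ne0$, so $W\le1+B'\varepsilon$. These $p-1\ge n$ disjoint sets are themselves actions, so $\mathrm{OPT}\ge nB'$. Letting $\varepsilon\to0$ completes the proof. ∎

### Two lemmas

The first lemma builds values that barely depend on any one coordinate of a hidden string, yet penalize guesses that are far from it. Let $d$ denote Hamming distance.

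**Lemma 1.** *Let $N\ge1$, $q\ge2$, and let $w\ge1$ be odd. There are a finite set $\Omega$, strictly positive probability vectors $\mu_\theta$ on $\Omega$, and sets $E_\theta\subseteq\Omega$, indexed by $\theta\in[q]^N$, such that*

*(i) $\mu_\theta\le e^\delta\mu_{\theta'}$ whenever $d(\theta,\theta')=1$;*

*(ii) $\mu_\theta(E_\theta)\ge(1-e^{-\delta w/4})^2$;*

*(iii) $d(\theta,\theta')\,\mu_\theta(E_{\theta'})\le w^2/\pi$ for all $\theta,\theta'$.*

*Proof.* Draw $g:[N]\times[q]\to\{0,1\}$ uniformly, and put $h_g(\theta)=\sum_j g(j,\theta_j)$. Independently, draw an integer $\nu$ with $\Pr(\nu=k)\propto e^{-\delta|k|/2}$. A *sample at $\theta$* is the pair $(g,t)$, where $t$ is $h_g(\theta)+\nu$ clamped to $[-w,N+w]$. The sample *accepts* $\theta'$ if $|t-h_g(\theta')|<w/2$. Clamping does not affect acceptance.

Let $\mu_\theta$ be the law of two independent samples at $\theta$, and let $E_{\theta'}$ be the event that both accept $\theta'$.

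Changing one coordinate changes $h_g$ by at most one, so it changes the probability of each sample by a factor of at most $e^{\delta/2}$. This gives (i). Part (ii) follows from $\Pr(|\nu|>w/2)=e^{-\delta w/4}/\cosh(\delta/4)$.

If $d=d(\theta,\theta')\ge1$, then $h_g(\theta)-h_g(\theta')+d$ has law $\mathrm{Bin}(2d,1/2)$, whose atoms are at most $1/\sqrt{\pi d}$. Conditioning on $\nu$ shows that one sample accepts $\theta'$ with probability at most $w/\sqrt{\pi d}$. This gives (iii). ∎

The *hat graph* $H$ with $q$ colors is bipartite. Its vertices are the *worlds* $\theta\in[q]^n$ and the *$i$-views* $(i,\theta_{-i})$, and each world $\theta$ is adjacent to its $n$ views.

A *cover* of a graph is a finite connected graph with a homomorphism onto it that is bijective on every neighborhood. The vertices of a cover of $H$ inherit their types. Each world $u$ of the cover has a coloring $\theta(u)$, and we write $d(u,v)=d(\theta(u),\theta(v))$.

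**Lemma 2.** *Let $\Gamma$ be a cover of the hat graph with $q=K+1\ge2$ colors. Suppose that each vertex $u$ has a positive vector $\mu_u$ on a common finite set $\Omega$, with $\mu_u\le e^\delta\mu_v$ for all adjacent $u,v$. Suppose that each world $u$ has sets $E_u\subseteq F_u\subseteq\Omega$ such that, for all worlds $u,v$,*

$$\mu_u(E_u)\ge\tfrac12,\quad \mu_u(F_u)\le1,\quad d(u,v)\,\mu_u(E_v\cap F_u)\le\beta_1,\quad \mu_u(E_v\setminus F_u)\le\beta_2 .$$

*Then, for every $b$,*

$$\alpha_b(n,\delta)\le2\Big(\frac{e^{2\delta}K}{Bn}+\frac{1+\beta_1}{K}+\beta_2\Big). \tag{2}$$

*Proof.* We first describe one block, whose resource set is $[q]^n\times\Omega$. For a world $u$, define

$$X_0(u)=\{z:z_j\ne\theta_j(u)\ \ \forall j\},$$

$$X_i(u)=\{z:z_i=\theta_i(u),\ z_j\ne\theta_j(u)\ \ \forall j\ne i\},\qquad i\in[n].$$

These sets are pairwise disjoint, with $|X_0(u)|=K^n$ and $|X_i(u)|=K^{n-1}$.

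Agent $i$ has the action $a_i(v)=X_i(v)\times E_v$ for each world $v$. If several worlds give the same set, fix one as its label. We call $\theta_i(v)$ the agent's *guess*. For each vertex $u$, put $\bar y^u(z,\omega)=\mu_u(\omega)/K^{n-1}$.

Draw a world $u$ uniformly. Give agent $i$ the estimate $\bar y^{u_i}$, where $u_i$ is the $i$-view adjacent to $u$. Define the *pool* $Q=X_0(u)\times F_u$. Let $y$ equal $(e^{2\delta}/B)\bar y^u$ on $Q$ and $\bar y^u$ elsewhere. All ratios $y^i_r/y_r$ lie in $[e^{-\delta},Be^{-\delta}]$, so the scenario is admissible.

We have $y(Q)\le e^{2\delta}K/B$. The actions $a_i(u)$ are disjoint from each other and from $Q$, so $\mathrm{OPT}\ge n/2$. For any world $v$,

$$y(a_i(v)\setminus Q)=\mu_u(E_v\setminus F_u)+\mu_u(E_v\cap F_u)\,\frac{|X_i(v)\setminus X_0(u)|}{K^{n-1}}.$$

Suppose that the guess is wrong. A uniform $z\in X_i(v)$ can then agree with $\theta(u)$ only at coordinates $j\ne i$ where $\theta_j(v)\ne\theta_j(u)$, and it does so with probability $1/K$ at each of them. The last fraction is therefore at most $d(u,v)/K$. In all cases,

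$$y(a_i(v)\setminus Q)\le\beta_2+\frac{\beta_1}{K}+\mathbf 1[\theta_i(v)=\theta_i(u)]. \tag{3}$$

Given $u_i$, the world $u$ is uniform among the $q$ neighbors of $u_i$. Hence $\theta_i(u)$ is uniform on $[q]$.

Now take $M$ disjoint blocks with independent worlds, and let an action be a union of one action from each block. Condition on the seed and on all $M$ views of agent $i$. Each of the $2^b$ messages then determines a vector of $M$ guesses, whose number of correct entries has law $\mathrm{Bin}(M,1/q)$. By Hoeffding's lemma, the expected maximum of these $2^b$ variables is at most $M/q+\sqrt{bM}$. Summing (3) over agents and blocks gives

$$\mathbb E\,W\le\frac{Me^{2\delta}K}{B}+Mn\Big(\beta_2+\frac{1+\beta_1}{K}+\sqrt{b/M}\Big).$$

Since $\mathrm{OPT}\ge Mn/2$, the expected ratio exceeds the right side of (2) by at most $2\sqrt{b/M}$. Let $M\to\infty$. ∎

The number of resources in this proof is proportional to $M$, which justifies the remark following Theorem 2.

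### Proof of Theorem 2

*Upper bound.* Let $K=\lceil\sqrt{Bn}/\delta\rceil\le2\sqrt{Bn}/\delta$. Let $w$ be the least odd integer that is at least $5/\delta$, so that $w\le7/\delta$.

Take $\Gamma=H$ and $F_u=\Omega$. For worlds, take $\mu_u$ and $E_u$ from Lemma 1 with $N=n$ and $q=K+1$. Give each view the vector of any one adjacent world. Since $(1-e^{-5/4})^2>1/2$, Lemma 2 applies with $\beta_1=16/\delta^2$ and $\beta_2=0$. Using $e^{2\delta}<8$, we obtain

$$\alpha_b\le\frac{16K}{Bn}+\frac{34}{\delta^2K}\le\frac{66}{\delta\sqrt{Bn}}.$$

*Lower bound.* Let $T=\lceil\sqrt{Bn}\rceil\le n$. Agent $i$ builds a list of $T$ of its own actions, with repetitions allowed. Each entry maximizes the $y^i$-value of the resources that it adds to the earlier entries. The agents then play uniformly random entries of their lists, independently.

Let $C_i$ be the union of agent $i$'s list, and let $o$ be an optimal allocation. Every entry gains at least $y^i(o_i\setminus C_i)$, so

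$$y(o_i\setminus C_i)\le B\,y(C_i)/T.$$

Put $k_r=|\{i:r\in C_i\}|$ and $\Lambda=\sum_r y_r\min\{1,k_r/T\}$. By (1), $\mathbb E\,W\ge(1-1/e)\Lambda$. Moreover, $y(\bigcup_iC_i)\le T\Lambda$ and $\sum_i y(C_i)=\sum_r y_rk_r\le n\Lambda$. Therefore

$$\mathrm{OPT}\le y\Big(\bigcup_iC_i\Big)+\sum_i y(o_i\setminus C_i)\le\Big(T+\frac{Bn}{T}\Big)\Lambda\le3\sqrt{Bn}\,\Lambda .$$

The claim follows from $(1-1/e)/3>1/5$. ∎

### Proof of Theorem 3(a)

Let $\varepsilon=(\delta n\ln(n+1))^{1/3}$, which we may assume is less than $1/8$. Put

$$\tau=\frac{\varepsilon}{\ln(n+1)},\qquad \kappa=1+\frac{2}{\varepsilon\tau}\le\frac{3\ln(n+1)}{\varepsilon^2}.$$

*The plan.* Define

$$g(\lambda)=\int_0^\lambda\min\{1,(1-s)_+/\varepsilon\}\,ds,\qquad \psi(t)=\int_0^t\ln(1+ns)\,ds,$$

and, for $t\in\mathbb R^n_{\ge0}$,

$$G(t)=g\Big(\sum_i t_i\Big)-\tau\sum_i\psi(t_i).$$

The function $G$ is strictly concave and continuously differentiable. It satisfies $G(0)=0$ and $G(t)\le\min\{1,\sum_i t_i\}$, and it is at least $1-3\varepsilon/2$ at each standard basis vector.

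Let $P_i$ consist of the nonnegative vectors that are dominated by a convex combination of indicator vectors of actions in $\mathcal A_i$. Let $z(y)$ be the unique maximizer over $P=\prod_iP_i$ of

$$\Phi_y(z)=\sum_r y_r\,G(z_{1r},\dots,z_{nr}).$$

Agent $i$ computes $\hat z_i=z_i(y^i)$. It then independently plays a lottery that covers each resource $r$ with probability at least $\hat z_{ir}$. By (1),

$$\mathbb E\,W\ge c_n\Phi_y(\hat z). \tag{4}$$

*Each agent's solution is nearly optimal.* Write $z=z(y)$ and $\Phi^*=\Phi_y(z)$. Assigning each resource covered by an optimal allocation to one agent that covers it shows that $\Phi^*\ge(1-3\varepsilon/2)\mathrm{OPT}$.

At any maximizer, every term $G(z_{1r},\dots,z_{nr})$ is nonnegative, since its arguments could otherwise be replaced by zero. Hence

$$\Phi_y(z(y^i))\ge\frac{\Phi_{y^i}(z(y^i))}{1+\delta}\ge\frac{\Phi_{y^i}(z)}{1+\delta}\ge\frac{\Phi^*}{B}\ge(1-2\delta)\Phi^*. \tag{5}$$

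*The solutions can be combined.* For $x\in P_j$, let

$$\Delta_j(x)=\langle\nabla_j\Phi_y(z),z_j-x\rangle+\tau\sum_r y_r\big[\psi(x_r)-\psi(z_{jr})-\psi'(z_{jr})(x_r-z_{jr})\big].$$

The first term is nonnegative because $z$ is optimal over a product set. The second is nonnegative because $\psi$ is convex.

Let $\lambda=\sum_i t_i$. We have $\psi''(t_i)=1/(t_i+1/n)$ and, almost everywhere, $0\le-g''(\lambda)\le\varepsilon^{-1}\mathbf 1[\lambda\le1]$. The Cauchy–Schwarz inequality gives $(\sum_ih_i)^2\le(\lambda+1)\sum_i\psi''(t_i)h_i^2$ for every $h\in\mathbb R^n$. Thus

$$0\le-g''(\lambda)\Big(\sum_ih_i\Big)^2\le\frac2\varepsilon\sum_i\psi''(t_i)h_i^2 .$$

Since $g'$ is Lipschitz, Taylor's formula with integral remainder applies. For every $z'\in P$ it yields

$$\sum_j\Delta_j(z'_j)\ \le\ \Phi^*-\Phi_y(z')\ \le\ \kappa\sum_j\Delta_j(z'_j). \tag{6}$$

The left inequality at $z'=z(y^i)$, together with (5), gives $\Delta_i(\hat z_i)\le2\delta\Phi^*$. The right inequality at $z'=\hat z$ then gives

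$$\Phi_y(\hat z)\ge(1-2\delta n\kappa)\Phi^*\ge(1-6\varepsilon)(1-3\varepsilon/2)\,\mathrm{OPT}\ge(1-8\varepsilon)\,\mathrm{OPT}.$$

Combining this with (4) proves the claim. ∎

### Proof of Theorem 3(b)

Fix $\varepsilon\in(0,1)$. Choose an odd $w$ with $(1-e^{-\delta w/4})^2\ge1-\varepsilon$ and an integer $D\ge w^2/(\pi\varepsilon)$. Apply Lemma 1 on $\Theta=[2]^N$. Neither $w$ nor $D$ depends on $N$.

The resources are the pairs $(\chi,\omega)$, where $\chi:\Theta\to[n]$ and $\omega\in\Omega$. Put $\bar y^\theta(\chi,\omega)=n^{-|\Theta|}\mu_\theta(\omega)$, so that the total value is one. For each label $\theta'\in\Theta$, agent $i$ has the action

$$\{\chi:\chi(\theta')=i\}\times E_{\theta'}.$$

Draw $\theta\in\Theta$ and $J_1,\dots,J_n\in[N]$ independently and uniformly. Let $\theta^i$ be $\theta$ with coordinate $J_i$ flipped. The scenario $y=\bar y^\theta$, $y^i=\bar y^{\theta^i}$ is admissible. If all agents use the label $\theta$, they cover a value of at least $1-\varepsilon$. Hence $\mathrm{OPT}\ge1-\varepsilon$.

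Call an agent *near* if its label is within distance $D$ of $\theta$. By Lemma 1(iii), every other agent covers a value of at most $\varepsilon/n$. If the near agents have distinct labels, their conditions on a uniform $\chi$ are independent, so together they cover at most $c_n$.

It remains to bound the probability that two near agents share a label. Let $S_j$ be the set of coordinates where agent $j$'s label differs from $\theta^j$, replaced by $\varnothing$ if it has more than $D+1$ elements. If near agents $i\ne j$ share a label, then $S_i\triangle S_j=\{J_i\}\triangle\{J_j\}$. So either $J_i=J_j$ or $J_i\in S_i\cup S_j$.

For each $k$, including $k=i$, the set $S_k$ is a function of $(\xi,\theta^k)$. This pair is independent of $J_i$ because $\theta$ is uniform. The event for the agents $i,j$ therefore has probability at most $(2D+3)/N$. It follows that

$$\mathbb E\,W\le c_n+\varepsilon+n^2(2D+3)/N .$$

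Let $N\to\infty$, and then $\varepsilon\to0$. ∎

### Proof of Theorem 3(c)

Let $\eta=(\delta n)^{-1/3}$, which we may assume is less than one. Put $s=\eta\delta$ and $K=\lceil\eta n\rceil\le2\eta n$. We verify the hypotheses of Lemma 2 with $\beta_1=1/s$ and $\beta_2=2\eta$. Since $(1+\beta_1)/K\le2/(sK)\le2\eta$ and $e^{2\delta}\le B$, inequality (2) then gives $\alpha_b\le12\eta$.

*The cover.* Given a finite connected rooted graph $\Gamma_0$, define its mod-2 homology cover $\widehat\Gamma_0$ as follows. A vertex $u$ of $\widehat\Gamma_0$ is the set of edges traversed an odd number of times by some walk from the root. This set determines the walk's endpoint $\operatorname{end}(u)$. The neighbors of $u$ are the sets $u\triangle\{e\}$ with $e$ incident to $\operatorname{end}(u)$.

The map $\operatorname{end}$ makes $\widehat\Gamma_0$ a cover of $\Gamma_0$. A cycle in $\widehat\Gamma_0$ projects to a closed non-backtracking walk that uses every edge an even number of times. Such a walk traverses every edge of some cycle at least twice, so the girth at least doubles.

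Choose a positive integer $\ell_0$ with $e^{-\delta\ell_0}\le\eta$. Then choose an integer $L>\ell_0$ with $\Pr(\mathrm{Bin}(L,s)\le\ell_0)\le s$. By iterating the construction, obtain a cover $\Gamma_1$ of girth at least $2L$ of the hat graph with $K+1$ colors. Let $\Gamma=\widehat\Gamma_1$.

*The values.* Let $Z$ contain each edge of $\Gamma_1$ independently with probability $s$. For vertices of $\Gamma$, write $u\sim_Zv$ if $(u\triangle v)\cap Z=\varnothing$. This is an equivalence relation. Let $\Omega$ consist of the pairs $(Z,C)$, where $C$ is a class of $\sim_Z$, and set

$$\mu_u(Z,C)=\Pr(Z)\,e^{-\delta\operatorname{dist}_\Gamma(u,C)},\qquad E_u=F_u=\{(Z,C):u\in C\}.$$

These vectors are positive, those of adjacent vertices are within a factor $e^\delta$, and $\mu_u(E_u)=1$.

*The bound $\beta_1$.* Let $u,v$ be worlds. The odd-degree vertices of the edge set $u\triangle v$ form the set $\{\operatorname{end}(u)\}\triangle\{\operatorname{end}(v)\}$. So $u\triangle v$ contains a path between these endpoints, and projecting it to $H$ shows that $|u\triangle v|\ge d(u,v)$. With $d=d(u,v)$, we get

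$$d\,\mu_u(E_v\cap F_u)=d\,(1-s)^{|u\triangle v|}\le d\,(1-s)^d\le1/s .$$

*The bound $\beta_2$.* Let $Y$ be the distance from $u$ to the class of $v$. Then $\mu_u(E_v\setminus F_u)=\mathbb E[e^{-\delta Y}\mathbf 1_{Y\ge1}]$. We claim that

$$\Pr(1\le Y\le\ell)\le\ell s\qquad\text{for } \ell\in[\ell_0]. \tag{7}$$

On this event, take a shortest path from $u$ to a vertex $u'\sim_Zv$. It projects to a non-backtracking walk shorter than the girth. Hence $\Pi=u\triangle u'$ is a path in $\Gamma_1$ of length at most $\ell$ that starts at $\operatorname{end}(u)$. Since $u'\sim_Zv$ and $u\not\sim_Zv$,

$$Z\cap(u\triangle v)=Z\cap\Pi\ne\varnothing .$$

If $|u\triangle v|\ge L$, this forces $|Z\cap(u\triangle v)|\le\ell_0$, which has probability at most $s$.

If $|u\triangle v|<L$, then $u\triangle v$ is acyclic, and so it is a path starting at $\operatorname{end}(u)$. Its union with $\Pi$ has fewer than $2L$ edges and is also acyclic, so the two paths share only an initial segment. Thus $Z$ contains one of the first $\ell$ edges of the fixed path $u\triangle v$, which has probability at most $\ell s$. This proves (7).

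Finally, (7) gives

$$\mathbb E[e^{-\delta Y}\mathbf 1_{Y\ge1}]\le e^{-\delta\ell_0}+\int_0^\infty\delta e^{-\delta t}\Pr\big(1\le Y\le\min\{t,\ell_0\}\big)\,dt\le\eta+\frac s\delta=2\eta .$$

All the hypotheses of Lemma 2 therefore hold. ∎

### Proof of Proposition 1

Let $y'$ be a draw from the common distribution, and let $o(y')$ be the optimal allocation selected for it. The agents cover resource $r$ independently, with probabilities $t_{ir}=\Pr(r\in o_i(y'))$. By the union bound, $\min\{1,\sum_it_{ir}\}$ is at least the probability that $o(y')$ covers $r$. Inequality (1) then gives

$$\mathbb E\,W\ge c_n\,\mathbb E\,W(o(y');y).$$

For every realization, $W(o(y');y)\ge\mathrm{OPT}(y')/(1+\delta)\ge\mathrm{OPT}(y)/B$, which proves the claim. ∎
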